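# A Short Proof of the Regret Bound of Two Part Codes for Non-exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case regret of two part codes for smooth parametric families is studied. Miyamoto, Barron and Takeuchi showed that Grünwald's bound for exponential families extends to non-exponential families, if the code may use densities outside the family. We give a short proof of this bound, made of a volume comparison, an application of Jensen's inequality, and a telescoping sum. The proof treats all data strings in the same way and needs only four of the nine assumptions used originally. We also recover the bound for the particular code of those authors.

## I. Introduction

The description of data by two part codes is considered. Given a string $x^n$, such a code names a density $q$ and then spends $-\log q(x^n)$ on the string. The density with the shortest total length is the minimum description length (MDL) estimate [7]. The regret of the code is the excess of its length over that of the maximum likelihood density $p_{\hat\theta}$ in a target family. By the theory of Barron and Cover [2], [5], a regret bound yields a risk bound for the MDL estimator when the first part is weighted by a factor $\alpha>1$.

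For a $K$ dimensional exponential family with Fisher information $J$, the construction of Grünwald [5, Ch. 10] has regret at most

$$
\alpha\Bigl(\frac K2\log n+\log\int_\Theta|J(\theta)|^{1/2}d\theta-K\log a\Bigr)+\frac{Ka^2}{8}+o(1), \tag{1}
$$

where $a>0$ sets the width of a quantization. For $\alpha=1$ this is within a constant of the minimax regret [8].

The main theorem of Miyamoto, Barron and Takeuchi [6, Theorem 3] extends (1), with an explicit remainder, to non-exponential families. Following Takeuchi and Barron [9], [10], they tilt each density by the difference between the empirical and the expected Fisher information. They then divide the strings into two classes according to the size of this difference. Three of their assumptions serve to compare the empirical Fisher information at $\hat\theta$ with its values nearby.

We tilt by second differences of the log likelihood instead, which makes these comparisons and the two classes unnecessary. Let

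$$
D(\theta)=\log\frac{p_{\hat\theta}(x^n)}{p_\theta(x^n)}\ge0 .
$$

Starting from the quantized value $m_0$ of $\hat\theta$, we form points $m_1,m_2,\dots$ by roughly halving the distance to $\hat\theta$. The code contains one tilted density for each step. Unless the regret is already small enough, comparison with that density gives, up to small errors,

$$
2^{k-1}D(m_{k-1})\le 2^kD(m_k)+2^{-k}Ka^2/8 .
$$

Summing over $k$ produces the term $Ka^2/8$ in (1). The other terms count the quantized points. We count them by one contraction of the parameter space, in place of the surface and boundary estimates of [6].

The result is Theorem 1. It gives the bound of [6] under fewer assumptions, for a code with countably many densities. Theorem 2 treats the finite code of [6] itself, with some corrections to its printed statement.

The quantization we use is due to Barron [1] and Grünwald [5], and the idea of tilting out of the family comes from [9], [10], [6]. Approximation on successively finer nets is the chaining method, applied to regret for example in [3]. The dyadic summation of second differences is the device behind Marchaud's inequality [4, Ch. 2]. Our proofs use no result from these works.

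## II. Two Part Codes and Assumptions

Let $\mathcal M=\{p_\theta:\theta\in\Theta\}$ be a family of densities on $\mathcal X$, where $\Theta\subset\mathbb R^K$ is compact and convex with nonempty interior $\Theta^\circ$. Let $W$ be the diameter of $\Theta$, and fix a closed ball in $\Theta$ with center $o$ and radius $\rho>0$. We write $q(x^n)=\prod_t q(x_t)$, and $\hat\theta$ for a maximizer of $p_\theta(x^n)$ over $\Theta$. Logarithms are natural.

Let $\mathcal P$ be a countable set of densities, with lengths $L(q)$ satisfying Kraft's inequality $\sum_q e^{-L(q)}\le1$. For $\alpha\ge1$, the regret of the corresponding two part code is

$$
\mathrm{REG}(x^n)=\min_{q\in\mathcal P}\Bigl(\log\frac{p_{\hat\theta}(x^n)}{q(x^n)}+\alpha L(q)\Bigr). \tag{2}
$$

Put $\hat J(\theta;x^n)=-n^{-1}\nabla^2\log p_\theta(x^n)$ and $J(\theta)=\mathrm E_\theta\hat J(\theta;X)$. Define

$$
V(\theta;x^n)=J(\theta)^{-1/2}\hat J(\theta;x^n)J(\theta)^{-1/2}-I,\qquad
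\bar p_{\theta,\xi}(x)=p_\theta(x)\,e^{\xi\cdot V(\theta;x)-\psi_\theta(\xi)},
$$

where $\xi\cdot V=\sum_{i,j}\xi_{ij}V_{ij}$ and $\psi_\theta(\xi)$ normalizes the density. We write $\|z\|_\theta^2=z^TJ(\theta)z$ and $\|\xi\|_M=\max_{i,j}|\xi_{ij}|$, and use $\preceq$ for the order of quadratic forms.

The following are Assumptions 1, 2, 5 and 10 of [6], except that the first asks for one derivative fewer.

**Assumption 1.** For each $x$, $\log p_\theta(x)$ is twice continuously differentiable on $\Theta$.

**Assumption 2.** For some $\zeta,\bar\lambda>0$, we have $\zeta I\preceq J(\theta)\preceq\bar\lambda I$ on $\Theta$.

**Assumption 3.** For some $\kappa,\bar b>0$, we have $J(\theta')\preceq(1+\kappa|\theta'-\theta|)J(\theta)$ whenever $|\theta'-\theta|\le\bar b$.

**Assumption 4.** For some $\bar\delta,B>0$, whenever $\theta\in\Theta$ and $\|\xi\|_M\le\bar\delta$, the density $\bar p_{\theta,\xi}$ exists and $|\mathrm E_{\bar p_{\theta,\xi}}V_{ij}(\theta;X)V_{kl}(\theta;X)|\le B$ for all $i,j,k,l$.

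We use the last two assumptions only through the inequalities

$$
J(\theta')\preceq e^{\kappa|\theta'-\theta|}J(\theta)\qquad(\theta,\theta'\in\Theta), \tag{3}
$$

$$
\psi_\theta(\xi)\le\frac B2\Bigl(\sum_{i,j}|\xi_{ij}|\Bigr)^2\qquad(\|\xi\|_M\le\bar\delta). \tag{4}
$$

For (3), cut the segment from $\theta$ to $\theta'$ into pieces shorter than $\bar b$. For (4), the function $t\mapsto\psi_\theta(t\xi)$ and its derivative vanish at $0$, since $\mathrm E_\theta V=0$. For $|t|<1$ its second derivative is the variance of $\xi\cdot V$ under $\bar p_{\theta,t\xi}$, which is at most $B(\sum|\xi_{ij}|)^2$.

## III. Grünwald's Quantization

Fix $a>0$ and put

$$
d_n=\frac a2\sqrt{\frac K{\zeta n}},\qquad
A_n=\frac{Ka^2}{8}e^{\kappa\sqrt K\,a\,n^{-1/4}},\qquad
C_0=K^{3/2}\Bigl(\frac2{\sqrt\zeta}+\frac a\rho\Bigl(1+\frac{\kappa W}2\Bigr)\Bigr).
$$

The next lemma contains all we need about the quantization. It is proved in Section V.

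**Lemma 1.** Under Assumptions 2 and 3, for every $n\ge1$ there are a finite set $\ddot\Theta_n\subset\Theta$ and a map $\theta\mapsto\ddot\theta$ from $\Theta$ to $\ddot\Theta_n$ such that

$$
|\ddot\theta-\theta|\le d_n,\qquad \frac n2\|\ddot\theta-\theta\|_\theta^2\le A_n, \tag{5}
$$

$$
\log|\ddot\Theta_n|\le\frac K2\log n+\log\int_\Theta|J(\theta)|^{1/2}d\theta-K\log a+C_0n^{-1/4}. \tag{6}
$$

## IV. Extension to Non-exponential Families

### A. Two Part Codes Based on Second Differences

Let $n\ge3$. For each $k\ge1$, partition $\mathbb R^K$ into the half-open cubes of the grid $n^{-k}\mathbb Z^K$, and fix a point of $\Theta$ in each cube that meets $\Theta$. Given $\theta\in\Theta$, let $y_k$ be the point fixed in the cube containing $\theta$. Thus $|y_k-\theta|\le\sqrt K\,n^{-k}$. Define

$$
m_0=\ddot\theta,\qquad m_k=\frac{m_{k-1}+y_k}{2}\quad(k\ge1).
$$

These points lie in $\Theta$ by convexity. With $s_k=4^k\sqrt n$, define the densities

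$$
q_0=p_{m_0},\qquad q_k=\frac1{Z_k}\,p_{m_k}^{\,s_k}\,\bigl(p_{m_{k-1}}\,p_{y_k}\bigr)^{(1-s_k)/2}\quad(k\ge1), \tag{7}
$$

where $Z_k$ is the normalizing constant.

Let $\mathcal P$ consist of all the $q_k$, as $k\ge0$ and $\theta\in\Theta$ vary. To a density of level $k$ we give the length

$$
L_k=\log|\ddot\Theta_n|+\log\frac n{n-1}+k\ell_n,\qquad \ell_n=K\log(W+2)+(K+1)\log n .
$$

A density occurring at several levels receives the least of these lengths.

The partitions are nested, so $q_k$ is determined by $\ddot\theta$ and the cube of level $k$ containing $\theta$. At most $(Wn^k+2)^K\le((W+2)n)^{Kk}$ cubes of level $k\ge1$ meet $\Theta$. Hence each level $k\ge0$ contributes at most $(1-1/n)n^{-k}$ to the Kraft sum, and Kraft's inequality holds.

### B. Regret Bound

Put

$$
A_n'=e^{\kappa(d_n+\sqrt K/n)}\Bigl(\sqrt{A_n}+\frac{\sqrt{nK\bar\lambda/2}}{n-2}\Bigr)^2=\frac{Ka^2}8+O(n^{-1/4}).
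$$

**Theorem 1.** Suppose Assumptions 1–4 hold. Let $\alpha\ge1$, $n\ge3$ and $A_n'\le\bar\delta\sqrt n$. Then the code above is well defined, and

$$
\sup_{x^n:\,\hat\theta\in\Theta^\circ}\frac1\alpha\mathrm{REG}(x^n)\le\frac K2\log n+\log\int_\Theta|J(\theta)|^{1/2}d\theta-K\log a+f(n), \tag{8}
$$

where

$$
f(n)=\frac{\sqrt n\,A_n'+K^2B(A_n')^2/2+2\alpha\ell_n}{\alpha(\sqrt n-1/3)}+C_0n^{-1/4}+\log\frac n{n-1}
=\frac{Ka^2}{8\alpha}+O(n^{-1/4}).
$$

*Remark:* After its two terms in $\log2\pi$ are cancelled, the bound of [6, Theorem 3] is (8) with $f(n)=Ka^2/(8\alpha)+O(n^{-1/4})+n^{-\nu}$, where $\nu$ is a tuning parameter. Theorem 1 has no term $n^{-\nu}$, and does not use Assumptions 3, 4, 7, 8 or 9 of [6]. The coefficients of $n^{-1/4}$ are compared in the Appendix.

We first bound the normalizing constants.

**Lemma 2.** Let $m\pm z\in\Theta$ and $s\ge1$. Suppose $\frac s2\|z\|^2_{m+tz}\le b\le\bar\delta$ for all $t\in[-1,1]$. Then

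$$
\log\int p_m^{\,s}\,(p_{m+z}\,p_{m-z})^{(1-s)/2}\,dx\le b+\frac{K^2Bb^2}{2}.
$$

*Proof of Lemma 2:* Fix $x$. Put $\phi(t)=\log p_{m+tz}(x)$ and $w(t)=1-|t|$. Integration by parts on $[-1,0]$ and $[0,1]$ gives

$$
\int_{-1}^1w\phi''=\phi(1)+\phi(-1)-2\phi(0),\qquad
\int_{-1}^1\frac{w^3}6\phi''=\int_{-1}^1w\phi-\phi(0).
$$

Hence the logarithm of the integrand in the lemma equals

$$
\int_{-1}^1w\,(\phi-c\,\phi'')\,dt,\qquad c(t)=\frac{s-1}2+\frac{w(t)^2}6\in\Bigl[0,\frac s2\Bigr]. \tag{9}
$$

Since $w$ is a probability density, Jensen's inequality and Tonelli's theorem bound the integral in the lemma by

$$
\int_{-1}^1w(t)\;\mathrm E_{m+tz}\exp\bigl(c(t)\,z^T\hat J(m+tz;X)\,z\bigr)\,dt .
$$

Fix $t$, and put $\theta=m+tz$ and $\eta=\sqrt{c(t)}\,J(\theta)^{1/2}z$, so that $|\eta|^2\le b$. The expectation equals $\exp(|\eta|^2+\psi_\theta(\eta\eta^T))$. The entries of $\eta\eta^T$ are at most $b$ in absolute value, and their absolute values sum to at most $Kb$. Now apply (4). ∎

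*Proof of Theorem 1:* Let $\theta\in\Theta$, and put $z_k=(m_{k-1}-y_k)/2$, so that $m_{k-1}$ and $y_k$ are the points $m_k\pm z_k$. By induction,

$$
2^k(m_k-\theta)=(\ddot\theta-\theta)+\sum_{j=1}^k2^{j-1}(y_j-\theta). \tag{10}
$$

The vector $2^kz_k$ is given by the same expression with the sign of the last term reversed. Moreover $\sum_j2^{j-1}|y_j-\theta|\le\sqrt K/(n-2)$, and all the points $m_k,y_k$ lie within $d_n+\sqrt K/n$ of $\theta$. Thus (5), Assumption 2 and (3) give

$$
\frac n2\|z_k\|^2_{m_k+tz_k}\le4^{-k}A_n'\qquad(|t|\le1).
$$

Lemma 2 applies with $s=s_k$ and $b=A_n'/\sqrt n$, and yields

$$
n\log Z_k\le M,\qquad M=\sqrt n\,A_n'+K^2B(A_n')^2/2. \tag{11}
$$

In particular the densities (7) exist. By (9) and compactness of $\Theta$, $|\log(Z_kq_k(x))|$ is bounded by a finite function $H(x)$ independent of $k$ and $\theta$. Hence $q_k(x)\le e^{H(x)}/\int e^{-H}$. Since $L_k\to\infty$ and each level is finite, the minimum in (2) is attained.

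Now fix $x^n$ with $\hat\theta\in\Theta^\circ$, and take $\theta=\hat\theta$. By (6), we may assume $\mathrm{REG}(x^n)\ge\alpha L_0$. Choosing $q=q_k$ in (2) and using (11), we obtain for every $k\ge1$

$$
0\le\mathrm{REG}(x^n)-\alpha L_0\le s_kD(m_k)-\frac{s_k-1}2\bigl(D(m_{k-1})+D(y_k)\bigr)+M+\alpha k\ell_n .
$$

Drop $D(y_k)\ge0$ and multiply by $2^k/s_k$. This gives

$$
\Bigl(1-\frac1{s_k}\Bigr)2^{k-1}D(m_{k-1})\le2^kD(m_k)+\frac{M+\alpha k\ell_n}{2^k\sqrt n}. \tag{12}
$$

Since $\hat\theta$ is an interior maximizer, $D$ and its gradient vanish there. By (10), $|m_k-\hat\theta|=O(2^{-k})$, so $2^kD(m_k)\to0$.

We iterate (12) and let $k\to\infty$. Using $\prod_k(1-1/s_k)\ge1-1/(3\sqrt n)$, $\sum_k2^{-k}=1$ and $\sum_kk2^{-k}=2$, we get

$$
D(m_0)\le\frac{M+2\alpha\ell_n}{\sqrt n-1/3}.
$$

Finally, the choice $q=q_0$ in (2) gives $\mathrm{REG}(x^n)\le D(m_0)+\alpha L_0$. Together with (6), this is (8). ∎

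## V. Proof of Lemma 1

Partition $\mathbb R^K$ into half-open cubes of side $h=an^{-1/4}$. For each cube $Q$ meeting $\Theta$, fix $c\in Q\cap\Theta$. Tile $\mathbb R^K$ by boxes which are cubes of side $a/\sqrt n$ for the norm $\|\cdot\|_c$, and keep the tiles that meet $Q\cap\Theta$. Represent each kept tile by the point of $\Theta$ nearest to its center in that norm. Let $\ddot\Theta_n$ be the set of all representatives. For $\theta\in Q\cap\Theta$, let $\ddot\theta$ represent the tile of $Q$ containing $\theta$.

Projection onto a convex set does not increase the distance to any point of that set. Hence $\|\ddot\theta-\theta\|_c^2\le Ka^2/(4n)$. Since $|\theta-c|\le\sqrt Kh$, Assumption 2 and (3) give (5).

Each tile has volume $(a/\sqrt n)^K|J(c)|^{-1/2}$ and Euclidean diameter at most $2d_n$. The tiles kept for $Q$ therefore lie in a cube of side $h+4d_n$, and their number is at most

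$$
(\sqrt n/a)^K(1+4d_n/h)^K\,h^K|J(c)|^{1/2}. \tag{13}
$$

To sum over $Q$, put $t=\sqrt Kh/\rho$ and consider the contraction $T(y)=(y+to)/(1+t)$. For $y\in Q$, the point $o'=o+(y-c)/t$ is within $\rho$ of $o$, so it belongs to $\Theta$. Thus $T(y)=(c+to')/(1+t)$ belongs to $\Theta$ and is within $tW$ of $c$. By (3),

$$
h^K|J(c)|^{1/2}\le(1+t)^Ke^{K\kappa tW/2}\int_{T(Q)}|J(\theta)|^{1/2}d\theta .
$$

The sets $T(Q)$ are disjoint subsets of $\Theta$. Summing (13) and using $1+x\le e^x$, we obtain

$$
|\ddot\Theta_n|\le\Bigl(\frac{\sqrt n}a\Bigr)^K\exp\Bigl(\frac{4Kd_n}h+Kt\Bigl(1+\frac{\kappa W}2\Bigr)\Bigr)\int_\Theta|J(\theta)|^{1/2}d\theta .
$$

The exponent equals $C_0n^{-1/4}$, which proves (6). ∎

## VI. Note on the Fiber Bundle Code

The proof of Theorem 1 is now complete. Here we show that Lemma 1 also gives the bound for the code of [6], under the additional assumptions made there. The argument is a condensed form of the two case argument of [6].

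The quantization of [6] is an instance of that in Section V, except that a tile cut by $\partial\Theta$ is represented there by the center of mass of its part in $\Theta$. That rule makes the bound false (see the Appendix), so we keep the nearest point rule.

Let $g,\nu>0$, $\gamma\in(0,1)$, $\delta_n=(g\log n/n)^{1/2}$ and $u_n=\gamma\delta_n/B$. The code uses the densities $\bar p_{\theta,\xi}$, where $\theta\in\ddot\Theta_n$ and $\xi$ either is zero or has a single nonzero entry $\pm u_n$. The respective lengths are

$$
\log|\ddot\Theta_n|+n^{-\nu}\qquad\text{and}\qquad\log|\ddot\Theta_n|+\log\frac{2K^2}{1-\exp(-n^{-\nu})}.
$$

Since $1-e^{-x}\ge xe^{-x}$, the second exceeds the first by at most $\log(2K^2n^\nu)$.

Write $v(\theta)=\|V(\theta;x^n)\|_M$ and $\hat J(\theta)=\hat J(\theta;x^n)$. Assumptions 7–9 of [6] give the following with $\delta=\delta_n$.

**Assumption 5.** There are $b',\kappa',C_\epsilon>0$ such that, whenever $\hat\theta\in\Theta^\circ$ and $|\theta-\hat\theta|\le b'$:

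- if $v(\hat\theta)\le\delta$, then $\hat J(\theta)\preceq(1+\kappa'|\theta-\hat\theta|)\hat J(\hat\theta)$;
- if $v(\hat\theta)>\delta$, then $\hat J(\theta)\preceq C_\epsilon(\hat J(\hat\theta)+J(\hat\theta))$ and $v(\theta)\ge\gamma v(\hat\theta)$.

**Theorem 2.** Suppose Assumptions 1–5 hold with a threshold $\delta>0$. If $d_n\le b'$, $u_n\le\bar\delta$ and

$$
nu_n(\gamma\delta-Bu_n/2)\ge C_\epsilon A_n(2+K\delta)+\alpha\log(2K^2n^\nu), \tag{14}
$$

then the fiber bundle code satisfies (8) with

$$
f(n)=\frac{A_n}\alpha(1+\kappa'd_n)(1+K\delta)+C_0n^{-1/4}+n^{-\nu}.
$$

*Proof:* Let $m$ be the quantized value of $\hat\theta$, and put $z=m-\hat\theta$ and $v=v(\hat\theta)$. By Taylor's theorem, $D(m)=\frac n2z^T\hat J(\theta')z$ for some $\theta'$ between $\hat\theta$ and $m$. Since $\eta^TV(\hat\theta;x^n)\eta\le Kv|\eta|^2$ for every $\eta$, (5) gives $\frac n2z^T\hat J(\hat\theta)z\le A_n(1+Kv)$.

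If $v\le\delta$, then $D(m)\le A_n(1+\kappa'd_n)(1+K\delta)$, and we use $\bar p_{m,0}$.

If $v>\delta$, then $D(m)\le C_\epsilon A_n(2+Kv)$. Choose $\xi$ with $\xi\cdot V(m;x^n)=u_nv(m)\ge u_n\gamma v$. By (4) and (14),

$$
\log\frac{\bar p_{m,\xi}(x^n)}{p_m(x^n)}\ge\frac v\delta\,nu_n\Bigl(\gamma\delta-\frac{Bu_n}2\Bigr)\ge D(m)+\alpha\log(2K^2n^\nu).
$$

Thus the regret is at most $\alpha(\log|\ddot\Theta_n|+n^{-\nu})$. In both cases (6) finishes the proof. ∎

*Remark:* Take $\delta=\delta_n$ and $\gamma^2g/(2B)>\nu\alpha$. Once $A_n(2+K\delta)\le Ka^2$, condition (14) follows from

$$
\log n\ge\frac{C_\epsilon Ka^2+\alpha\log(2K^2)}{\gamma^2g/(2B)-\nu\alpha}.
$$

This is the threshold of [6], which prints $\gamma$ in place of $\gamma^2$. Part II of the proof there also yields $\gamma^2$, but one factor is dropped when its Assumption 9 is applied.

If Assumption 7 of [6] is read as holding for every choice of $g$, we may take $\delta=\delta_n/\gamma$ without changing the code. The left side of (14) is then $\gamma(2-\gamma)g\log n/(2B)$, so the printed condition $\gamma g/(2B)>\nu\alpha$ suffices.

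## VII. Application to Mixture Families

Let $\pi_0,\dots,\pi_K$ be linearly independent densities, and let $\mathcal X$ be the set where their sum is positive. Put $p_\theta=\pi_0+\sum_{i=1}^K\theta_i(\pi_i-\pi_0)$, where all $K+1$ mixture weights are at least $\tau\in(0,1/(K+1))$. Assumption 1 clearly holds.

The score $S$ has entries $S_i=(\pi_i-\pi_0)/p_\theta$ with $|S_i|\le1/\tau$, and $\hat J(\theta;x)=SS^T$. Further,

$$
z^TJ(\theta)z=\int\frac{\bigl(\sum_iz_i(\pi_i-\pi_0)\bigr)^2}{p_\theta}\,dx,\qquad
\frac{p_\theta}{p_{\theta'}}\le1+\frac{\sqrt K}\tau|\theta-\theta'| .
$$

These relations give Assumption 3 with $\kappa=\sqrt K/\tau$. They also show that $J$ is continuous and positive definite, which gives Assumption 2. Then $V$ is bounded, which gives Assumption 4. Hence Theorem 1 applies.

## VIII. Concluding Remarks

Beyond smoothness and regularity of $J$, the bound (1) needs only the moment condition in Assumption 4. The additional assumptions of [6] make it possible to attain the bound with finitely many densities, as in Theorem 2. We do not know whether finitely many densities always suffice under Assumptions 1–4 alone.

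## References

[1] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford University, 1985.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[3] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, pp. 247–264, 2001.

[4] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[5] P. D. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[6] K. Miyamoto, A. R. Barron, and J. Takeuchi, "Improved MDL estimators using fiber bundle of local exponential families for non-exponential families," arXiv:2311.03852, 2023.

[7] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, no. 5, pp. 465–471, 1978.

[8] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, pp. 40–47, 1996.

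[9] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures for non-exponential families," in *Proc. IEEE Information Theory Workshop*, 2013.

[10] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[11] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Roy. Statist. Soc. B*, vol. 49, no. 3, pp. 240–265, 1987.

## Appendix: Comparison with the Printed Statement

### A. The Coefficient of $n^{-1/4}$

Our constant $C_0$ differs from the constants in [6]. Nothing is lost by this for large $n$. The printed $f(n)$ exceeds $Ka^2/(8\alpha)$ by at least a positive multiple of $n^{-1/4}$, and the proof of Theorem 1 uses the quantization only through (5) and (6).

For $K=1$, cut $\Theta$ into $\lceil\sqrt n\int_\Theta J^{1/2}/a\rceil$ intervals of equal length for the measure $J^{1/2}d\theta$, and take their midpoints for that measure. Then (5) holds with $A_n=e^{\kappa d_n}a^2/8$, and the last term of (6) becomes $O(n^{-1/2})$. Hence $f(n)=a^2/(8\alpha)+O(n^{-1/2}\log n)$.

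For $K\ge2$, use a better tiling, as is familiar in minimum message length coding [11]. In Section V, replace a square factor of each tile by a regular hexagon of the same area. The volume is unchanged, while the squared circumradius falls by $\bigl(\frac12-\frac2{3\sqrt3}\bigr)a^2/n$. Hence $\lim f(n)<Ka^2/(8\alpha)$.

In both cases our code satisfies the inequality of [6, Theorem 3], with its printed constants, for all large $n$.

### B. Centers of Mass

Let $K=2$, $a=1$ and $p_\theta=N(\theta,I)$. Let $\Theta$ be the quadrilateral with vertices $(0,0)$, $(1,\frac12)$, $(1,1)$, $(\frac12,1)$. Its center of mass is $\frac7{12}(1,1)$. Here $V\equiv0$, so the assumptions of [6, Theorem 3] hold and tilting has no effect.

Take $n=j^4$ with $j\equiv11\pmod{12}$, and use tiles parallel to the axes. In [6], the tiling of the cube at the origin has a tile centered at $\frac7{12j}(1,1)$. In units of $n^{-1/2}$, the tile containing the origin is therefore $[-\frac1{12},\frac{11}{12}]^2$. Its part in $\Theta$ has center of mass $\frac{77}{144}(1,1)$, and every other quantized point has a coordinate of at least $\frac{11}{12}$.

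As $\hat\theta$ approaches the origin from within $\Theta^\circ$, the least value of $D$ over the quantized points tends to $(77/144)^2>0.28$, whereas $Ka^2/8=0.25$. There are at least $(1-o(1))\,n\,\mathrm{vol}(\Theta)$ quantized points. Thus, with the center of mass rule, (1) fails along this sequence of $n$.
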